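# Delayed outputs in place of controller states: an exact criterion for observable nonlinear plants with a relative degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed observations are a common substitute for hidden states in models of partially observed systems. We ask when they can substitute for the hidden state of a controller. We consider smooth control-affine plants that have a uniform relative degree in one channel, satisfy the observability rank condition for constant inputs, and can be stabilized semiglobally and locally exponentially by smooth dynamic output feedback. The plant need not be minimum phase.

We prove that such a plant can be stabilized semiglobally and exponentially by a time-invariant Lipschitz function of finitely many delayed outputs if and only if a static condition holds. On every ball, some smooth static output feedback must leave the origin as the only equilibrium and give its Jacobian the determinant sign of a stable matrix. The semiglobal statement covers initial histories with bounded derivatives, and local stability holds for all small continuous histories.

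For stabilizable and detectable linear plants the result is global. The only exceptions are plants with zero steady-state gain and an odd number of positive real poles. In the single-input single-output case, directionally differentiable feedbacks still need the parity interlacing property for exponential stability, whereas Lipschitz feedbacks do not. We give no bound on the number of delays.

## 1 Introduction

### 1.1 Motivation

A partially observed system can be modelled by adding hidden states or by appending past observations. Schlaginhaufen [1], see also [2], develops the second approach in continuous time and learns stabilizing feedbacks whose closed loop is a delay differential equation. For uncontrolled systems, delay embeddings justify the exchange of hidden states for delays [3, 4].

The same exchange is attractive for controllers. A feedback

$$u(t)=\kappa\big(y(t),y(t-\tau),\dots,y(t-K\tau)\big) \tag{1.1}$$

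has no internal state, no clock and no record of its own past inputs. Here, however, embedding theorems do not apply. In the presence of zero dynamics the output history does not determine the state unless the input is also known. Moreover, some plants can only be stabilized by linear controllers that are themselves unstable, and the memory of such a controller cannot be truncated. The goal of this paper is to determine when (1.1) can nevertheless replace a dynamic controller.

### 1.2 Prior work

Known constructions of (1.1) mostly start from a static feedback of output derivatives and approximate these by differences. This covers chains of integrators [5], classes of triangular nonlinear systems [6], and linear plants that can be stabilized by derivative feedback [7, 8]. These are the closest earlier results. Dynamic output feedback applies much more widely, by the nonlinear separation principles [9, 10].

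Youla, Bongiorno and Lu [11] showed that a linear plant has a stable linear stabilizer exactly when it has the parity interlacing property. Periodic controllers escape this restriction, as shown in discrete time in [12], but they need a clock. The odd number limitation of difference feedback [13] is a further obstruction. It is an instance of the index conditions for continuous feedback [14, 15, 16]. We are not aware of an earlier necessary and sufficient condition for (1.1) that covers nonlinear non-minimum phase plants.

Our construction borrows three ideas: signalling through the plant [17], averaging of highly oscillatory inputs [18], and creating extra measurements by signal injection [19]. The oscillations in [18, 19] are prescribed functions of time, which (1.1) cannot produce.

### 1.3 Contribution

Our main result, Theorem 2.2, shows that under assumptions (A1)–(A3) below the only obstruction comes from constant signals. The feedback writes the state of a dynamic controller onto fast oscillations of the input and reads it back from the output. The phases of these oscillations are computed from the motion of the output, so no clock is needed.

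This mechanism fails when the output is nearly constant. In Chapter 3 we use the static condition to confine that failure to a short initial time interval. In Chapter 4 we construct the feedback, and in Chapter 5 we prove necessity. Chapter 6 treats linear plants and the inverted pendulum on a cart.

## 2 Delayed output feedback

In this chapter we fix the setting, state the main theorem, and prove a perturbation lemma that will be used twice.

### 2.1 Basics

Consider the plant

$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ y\in\mathbb R^p, \tag{2.1}$$

where $f,g,h$ are smooth, $f(0)=0$ and $h(0)=0$. Let $(A,B,C)$ be its linearization at the origin. We make three assumptions.

**(A1) Relative degree in one channel.** There is $d\ge1$ such that $L_{g_i}L_f^jh_1\equiv0$ for all $i$ and all $j<d-1$, and $b:=L_{g_1}L_f^{d-1}h_1$ vanishes nowhere.

Thus $y_1^{(d)}=V(x,u)$, where $V$ is affine in $u$ and the coefficient of $u_1$ is $b(x)$. Changing the sign of $u_1$ if necessary, we take $b>0$.

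**(A2) Observability.** For every constant input $u$, the differentials of the functions $L^j_{f+gu}h_i$, with $j\ge0$ and $1\le i\le p$, have rank $n$ at every point.

In particular $(A,C)$ is observable. If $u$ and $y$ are constant on a time interval, then all these differentials annihilate $\dot x$, so $x$ is constant there. The same holds for the linearized plant.

**(A3) Dynamic stabilizability.** For every $\rho>0$ there is a smooth controller

$$\dot\zeta=\alpha(\zeta,y),\qquad u=\beta(\zeta,y),\qquad \alpha(0,0)=0,\quad\beta(0,0)=0,$$

whose closed loop has a Hurwitz linearization and a basin of attraction containing $\{|x|\le\rho\}\times\{0\}$.

In particular $[A\ \ B]$ has rank $n$.

Put $r=K\tau$. An initial condition for (2.1), (1.1) is a pair $(x_0,\phi)$, where $\phi\in\mathcal C([-r,0],\mathbb R^p)$ is the output history and $\phi(0)=h(x_0)$. We measure it in two ways:

$$\|(x_0,\phi)\|_0=|x_0|+\|\phi\|_\infty,$$

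$$\|(x_0,\phi)\|_d=\|(x_0,\phi)\|_0+\|\dot\phi\|_\infty+\sum_{j=2}^d\|\phi_1^{(j)}\|_\infty .$$

Derivatives are weak derivatives. The second quantity is finite for constant histories and for histories produced by the plant under bounded inputs.

**Definition 2.1** *Let $\kappa$ be globally Lipschitz with $\kappa(0)=0$. The feedback (1.1) stabilizes with radius $\rho$ if there are $L,\gamma,\varepsilon_0>0$ such that, for all $t\ge0$,*

*(i) $|x(t)|\le Le^{-\gamma t}\|(x_0,\phi)\|_0$ whenever $\|(x_0,\phi)\|_0\le\varepsilon_0$;*

*(ii) $|x(t)|\le Le^{-\gamma t}\|(x_0,\phi)\|_d$ whenever $\|(x_0,\phi)\|_d\le\rho$.*

### 2.2 Main theorem

**Theorem 2.2** *Assume (A1)–(A3). Then the following are equivalent.*

*(a) For every $\rho>0$ there are $K$, $\tau$ and $\kappa$ such that (1.1) stabilizes with radius $\rho$.*

*(b) For every $\rho>0$ there is a smooth $\psi:\mathbb R^p\to\mathbb R^m$ with $\psi(0)=0$ such that*

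$$f(x)+g(x)\psi(h(x))\neq0\quad\text{for }0<|x|\le\rho,\qquad \det\big(-A-B\,D\psi(0)\,C\big)>0 .$$

The static feedback in (b) does not have to stabilize. Its closed loop may have an unstable origin, periodic orbits and unbounded solutions.

### 2.3 A perturbation lemma

The next lemma is an estimate of Razumikhin–Halanay type. We apply it on a forward invariant closed half-space, and neighbourhoods are taken relative to that half-space.

**Lemma 2.3** *Let $F$ be locally Lipschitz. Let $\mathcal K$ be a compact neighbourhood of $0$ such that the solutions of $\dot X=F(X)$ starting in $\mathcal K$ satisfy $|X(t)|\le L_0e^{-\gamma_0t}|X(0)|$, with $\gamma_0>0$. Let $\Omega$ be a compact neighbourhood of the closure of their union, and let $R>0$. Then there are $\gamma\in(0,\frac12)$ and $\varepsilon_*,L>0$ with the following property.*

*Let $X$ be a continuous curve with $X(0)\in\mathcal K$ and $|X(0)|\le H_0\le R$, and put*

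$$H(t)=\max\Big\{e^{-\gamma t}H_0,\ \max_{0\le s\le t}e^{-\gamma(t-s)}|X(s)|\Big\}. \tag{2.2}$$

*Suppose that, up to the first exit from $\Omega$,*

$$\Big|X(t)-X(s)-\int_s^tF(X)\Big|\le\varepsilon_*H(t)\qquad\text{for }0\le s\le t\le s+1. \tag{2.3}$$

*Then $X$ stays in $\Omega$ and $H(t)\le Le^{-\gamma t}H_0$.*

**Proof** Let $\mathcal K$ contain the ball of radius $r_0$. Choose $T\ge2$ such that $L_0e^{-\gamma_0T}\le\frac18$ and the time-$T$ map sends $\mathcal K$ into the ball of radius $r_0/2$. Put $\gamma=(\log2)/T$, $m_j=|X(jT)|$ and $H_j=H(jT)$.

Suppose $X(jT)\in\mathcal K$. Let $D_j$ be the largest distance on $[jT,(j+1)T]$, up to the exit time, between $X$ and the solution starting at $X(jT)$. Gronwall's inequality gives $D_j\le L_1\varepsilon_*(H_j+L_0m_j+D_j)$. For small $\varepsilon_*$ this implies $D_j\le L_2\varepsilon_*H_j$, and therefore

$$m_{j+1}\le\tfrac18m_j+L_2\varepsilon_*H_j,\qquad H_{j+1}\le\max\{\tfrac12H_j,\ L_0m_j+L_2\varepsilon_*H_j\}.$$

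For small $\varepsilon_*$, induction gives $m_j\le2^{-j}H_0$ and $H_j\le4L_02^{-j}H_0$. At each step $D_j\le4L_0L_2\varepsilon_*R$, which is too small for $X$ to leave $\Omega$ or for $X((j+1)T)$ to lie outside $\mathcal K$. The bound on $D_j$ also covers the times between multiples of $T$. □

## 3 From a static to a dynamic controller

Throughout Chapters 3 and 4 we assume (b) and fix $\rho$. The aim of this chapter is a dynamic stabilizer that reduces to a stable filter whenever the output is nearly constant.

### 3.1 The reference loop

Take the controller from (A3). Choose $R_x$ such that its solutions starting in $\{|x|\le\rho\}\times\{0\}$ satisfy $|x|\le R_x-1$. Take $\psi$ from (b) for the radius $R_x$, and put $k(y)=\psi(y)-\beta(0,y)$.

We enlarge the controller state to $\xi=(\zeta,\nu,\mu)\in\mathbb R^N$, with $\nu\in\mathbb R^m$ and $\mu\in\mathbb R$, and write $\omega=(\xi,y)$. For $\lambda\ge1$ define

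$$\bar\beta(\omega)=\beta(\zeta,y)+\nu,$$

$$\alpha_0(\omega)=-\lambda\xi+\lambda\,(0,k(y),0),\qquad \alpha_1(\omega)=(\alpha(\zeta,y),-\lambda\nu,-\lambda\mu).$$

With $u=\bar\beta(\omega)$, the equation $\dot\xi=\alpha_0(\omega)$ is a stable filter whose steady-state response is $u=\psi(y)$. The equation $\dot\xi=\alpha_1(\omega)$ is the given stabilizer with additional decaying states.

The motion of the output is measured by three more filters,

$$\dot z=y-z,\qquad \dot{\bar z}=z-\bar z,\qquad \dot a=|z-\bar z|-a,\qquad a\ge0 . \tag{3.1}$$

The *reference loop* consists of (2.1), (3.1), $u=\bar\beta(\omega)$ and $\dot\xi=\alpha_1(\omega)$. Its state is $X=(x,\xi,z,\bar z,a)$, and its origin is exponentially stable. Let

$$\mathcal K=\{|x|\le\rho,\quad|\zeta|\le L_*/\lambda,\quad|(\nu,\mu,z,\bar z,a)|\le L_*\}.$$

The constant $L_*$ is specified in Section 4.3. It depends only on $\rho$, $k$, $d$ and the dimensions.

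For solutions starting in $\mathcal K$, the input disturbance $\nu$ has $L^1$ norm at most $L_*/\lambda$. As $\lambda\to\infty$, the components $(x,\zeta)$ therefore approach the solutions from (A3), uniformly on bounded time intervals. Local exponential stability controls later times.

We can thus fix $\lambda$ so that $\mathcal K$ lies in the basin of the reference loop and its solutions satisfy $|x|\le R_x-\frac12$. We also fix a compact neighbourhood $\Omega$ of the closure of these solutions that lies in the basin and in $\{|x|\le R_x\}$.

### 3.2 A path without equilibria

**Lemma 3.1** *There is a smooth family $\alpha_\theta$, $\theta\in[0,1]$, joining $\alpha_0$ to $\alpha_1$ and satisfying $\alpha_\theta(0)=0$, such that every system*

$$\dot x=f(x)+g(x)\bar\beta(\omega),\qquad\dot\xi=\alpha_\theta(\omega) \tag{3.2}$$

*has an invertible linearization at $0$ and no other equilibrium in the projection of $\Omega$.*

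**Proof** We first leave out $\mu$ and write $\xi'=(\zeta,\nu)$. The $x$-rows of the Jacobian of (3.2) at $0$ do not depend on $\theta$. They have rank $n$, since $[A\ \ B]$ does. Let $Z$ be their kernel, so that $\dim Z=N-1$.

The map $(x,\xi')\mapsto(\xi',Cx)$ is injective on $Z$, because $Ax=0$ and $Cx=0$ imply $x=0$. Hence, as $D\alpha_\theta(0)$ ranges over all matrices, the restriction of the $\xi'$-rows to $Z$ ranges linearly over all square matrices. The determinant of the Jacobian is a fixed nonzero multiple of the determinant of this restriction. The matrices $D\alpha_\theta(0)$ that give a prescribed sign therefore form an open connected set.

The determinant of the negative Jacobian is positive at $\theta=1$ by stability. At $\theta=0$, a Schur complement shows that it equals $\lambda^{N-1}\det(-A-B\,D\psi(0)\,C)$, which is positive by (b). We can thus add to $(1-\theta)\alpha_0+\theta\alpha_1$ a linear term, vanishing at $\theta=0$ and $\theta=1$, that keeps the Jacobian invertible.

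Let $\mathcal E$ be the set of triples $(x,\xi',\theta)$ for which $(x,\xi')$ is a nonzero equilibrium in the projection of $\Omega$. It is compact, because the origin is nondegenerate for every $\theta$. It contains no point with $\theta=0$, by (b), and none with $\theta=1$, since $\Omega$ lies in the basin. It contains no point with $(\xi',y)=0$ either, since then $u=0=\psi(y)$ and (b) gives $x=0$.

Hence $\theta(1-\theta)|(\xi',y)|^2$ has a positive lower bound on $\mathcal E$. We complete the definition of $\alpha_\theta$ by

$$\dot\mu=-\lambda\mu+M_0\,\theta(1-\theta)|(\xi',y)|^2 .$$

For large $M_0$, the steady values of $\mu$ over $\mathcal E$ exceed all values of $\mu$ in $\Omega$. The linearization at $0$ stays invertible. □

Put $P_\theta=\alpha_\theta-\alpha_0$. We multiply $k$, $\beta$ and $P_\theta$ by smooth cutoff functions that equal $1$ on the arguments occurring in $\Omega$. From now on these maps are globally Lipschitz.

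### 3.3 Switching by the motion of the output

Given $a_1\in(0,1)$, choose $a_0\in(0,a_1)$ and a smooth nondecreasing function $\theta$ such that

$$\theta(q)=0\ \text{ for }q\le a_0,\qquad\theta(q)=1\ \text{ for }q\ge a_1,\qquad q\,\theta'(q)\le a_1 . \tag{3.3}$$

This is possible if $\log(a_1/a_0)>1/a_1$. Let $S=|(\omega,z,\bar z,a)|$ and

$$P=P_{\theta(a/S)}(\omega),$$

with $P=0$ at $S=0$. This function is Lipschitz, since $\nabla(a/S)=O(1/S)$ and $\partial_\theta P_\theta=O(|\omega|)$. It vanishes unless $a>a_0S$. Hence $P=O(a)$, with a constant depending on $a_0$.

We also add a small, steep ripple to the input. Let $\ell_1(\omega)=\log|\omega|$, and let $\ell_2,\dots,\ell_{N+p+1}$ be the components of $\omega/|\omega|$. For $0<\eta\le\frac12$ put

$$W(\omega)=|\omega|\sum_i\eta^i\cos\big(\ell_i(\omega)/\eta^{2i}\big),\qquad W(0)=0 .$$

Then $W$ is globally Lipschitz and $|W|\le2\eta|\omega|$. The *switched loop* consists of (3.1) and

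$$\dot x=f(x)+g(x)\bar u,\qquad\bar u=\bar\beta(\omega)+W(\omega)e_1,\qquad\dot\xi=\alpha_0(\omega)+P . \tag{3.4}$$

**Proposition 3.2** *Let $t_0>0$. For all sufficiently small $\eta$, and then all sufficiently small $a_1$, every nonzero solution of the switched loop that stays in $\Omega$ on $[t-t_0,t]$ satisfies $a(t)>a_1S(t)$.*

**Proof** On $\Omega$ we have $|\dot X|\le L|X|$, with $L$ independent of $\eta$ and $a_1$. For a smooth map $Q$ with $Q(0)=0$, write $Q^\varepsilon=\varepsilon^{-1}Q(\varepsilon\,\cdot)$ and $Q^0=DQ(0)$. This family is continuous for $\varepsilon\ge0$. We take two limits.

*First limit.* Fix $\eta$ and suppose the claim fails along a sequence $a_1\to0$. Shift time to $[0,t_0]$ and divide each solution by $\varepsilon=|X(0)|$. Along a subsequence, $\varepsilon$ converges, $\eta^{-2}\log\varepsilon$ converges modulo $2\pi$, and the rescaled solutions converge uniformly. The limit satisfies (3.1) and the rescaled plant equation, with a constant phase shift in the first term of $W$.

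In the limit $a(t_0)=0$. By (3.1) this forces $a\equiv0$ and $z\equiv\bar z$. Hence $y=z=\bar z$ is constant on $[0,t_0]$.

Consider a compact interval on which the limit has $\omega\ne0$. There the approximating solutions satisfy $\frac{d}{dt}\log(a/S)\ge-L'$ wherever $a>0$, with $L'$ independent of $a_1$. By (3.3),

$$\tfrac{d}{dt}\theta(a/S)\ge-L'a_1 .$$

Helly's selection theorem shows that the limit satisfies $\dot\xi=\alpha^\varepsilon_{\theta(t)}(\omega)$ on this interval, with $\theta(t)$ nondecreasing.

*Second limit.* Suppose such solutions, with constant output and $|X(0)|=1$, exist along a sequence $\eta\to0$. We may again assume that they converge uniformly and that $\varepsilon$ converges. Since $y_1^{(d)}=0$, we have

$$b(\varepsilon x)\,W=-V^\varepsilon\big(x,\bar\beta^\varepsilon(\omega)\big).$$

So $W$ is a Lipschitz function of time along these solutions, uniformly in $\eta$.

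We claim that the limit of $\omega$ is constant. Otherwise there is an interval on which $|\omega|$ is bounded below and some $\ell_i(\omega)$ changes by a fixed positive amount, for all small $\eta$. On this interval all $\ell_j(\omega)$ are uniformly Lipschitz in time. By the pigeonhole principle, $\ell_i$ changes by $2\pi\eta^{2i}$ on some subinterval of length $O(\eta^{2i})$. On that subinterval:

- the $i$-th term of $W$ oscillates by at least a constant times $\eta^i$;
- each term with $j<i$ changes by $O(\eta^{2i-j})=O(\eta^{i+1})$;
- each term with $j>i$ is $O(\eta^{i+1})$.

Thus $W$ oscillates by at least a constant times $\eta^i$ in time $O(\eta^{2i})$. This contradicts the uniform Lipschitz bound and proves the claim.

Since $W\to0$, the limit has constant input and constant output. By (A2), $x$ is constant. If $\omega\ne0$, then for small $\eta$ the functions $\theta(t)$ are monotone on all of $[0,t_0]$, and Helly's theorem gives $\alpha_\theta^\varepsilon(\omega)=0$ for some $\theta$. If $\omega=0$, this equation holds for every $\theta$.

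Finally $(x,\xi)\ne0$, because $|X(0)|=1$, $a=0$ and $z=\bar z=y$. If $\varepsilon>0$, we have found a nonzero equilibrium of (3.2) in the projection of $\Omega$. If $\varepsilon=0$, we have found a kernel vector of its linearization. Both contradict Lemma 3.1. □

**Corollary 3.3** *For suitable $\eta$ and $a_1$, the solutions of the switched loop starting in $\mathcal K$ stay in $\Omega$ and satisfy $|X(t)|\le Le^{-\gamma t}|X(0)|$ for some $L,\gamma>0$.*

**Proof** Apply Lemma 2.3 to the reference loop, with $H_0=|X(0)|$. By Proposition 3.2 we have $\dot\xi=\alpha_1(\omega)$ for $t\ge t_0$, up to the exit time. So the left side of (2.3) is $O(t_0+\eta)H(t)$, with a constant independent of $t_0$, $\eta$ and $a_1$. Choose $t_0$, then $\eta$, then $a_1$ sufficiently small. □

All objects of this chapter are now fixed.

## 4 Storing the controller state in the plant

The only term of (3.4) that a stable filter cannot supply is $P$. In this chapter we send it through the plant. Fix a closed ball $\Omega'$ with $\Omega$ in its interior, and let $[b_-,b_+]\subset(0,\infty)$ contain the values of $b$ on $\Omega'$.

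### 4.1 Carriers without a clock

For $a>0$, define the phases $\vartheta_0=\log a$ and $\vartheta_i=\bar z_i/a$, $1\le i\le p$. By (3.1), their time derivatives are

$$q_0=\frac{|z-\bar z|}{a}-1,\qquad q_i=\frac{z_i-\bar z_i}{a}-q_0\frac{\bar z_i}{a}.$$

These are locally Lipschitz functions of $(z,\bar z)/a$. They have no common zero, since $q_0=0$ implies $z\neq\bar z$.

Choose Lipschitz functions $\chi_0,\dots,\chi_p$ of $(z,\bar z)/a$, with $\chi_i$ compactly supported in $\{q_i\ne0\}$, such that

$$\chi^2:=\sum_i\chi_i^2\le1,\qquad\chi^2=1\ \text{ for }|(z,\bar z)|\le a/a_0 .$$

Thus $\chi^2=1$ wherever $P\ne0$. For $\delta>0$ define the *carriers*

$$c_j=\sqrt2\sum_{i=0}^p\chi_i\cos\big(j\vartheta_i/\delta^{i+1}\big),\qquad1\le j\le N+1 .$$

We set $\chi_i=c_j=0$ when $a=0$. Note that $|c_j|\le\sqrt{2(p+1)}$.

**Lemma 4.1** *Consider a solution of (3.1) on an interval of length at most $1$, with $|y|+|z|+|\bar z|+a\le H^*$. Let $Y$ be a Lipschitz function of time with $|Y|\le La$ and $|\dot Y|\le LH^*$. For small $\delta$, the integrals of*

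$$Yc_j,\qquad Y(c_j^2-\chi^2),\qquad Yc_jc_l\quad(j\ne l)$$

*over this interval are $O(\delta LH^*)$.*

**Proof** By the product formula for cosines, each integrand is a finite linear combination of terms $Y\tilde\chi\cos\Theta$. Here $\tilde\chi$ is $\chi_i$, or $\chi_i\chi_{i'}$ with $i'\le i$. The phase $\Theta$ is an integer combination of $\vartheta_i/\delta^{i+1}$ and $\vartheta_{i'}/\delta^{i'+1}$ in which the total coefficient of the former is nonzero. On the support of $\tilde\chi$ we have, for small $\delta$,

$$1/|\dot\Theta|=O(\delta^{i+1}),\qquad\ddot\Theta=O(\delta^{-i-1}H^*/a),\qquad\dot{\tilde\chi}=O(H^*/a).$$

Since $|Y|\le La$, both $Y\tilde\chi/\dot\Theta$ and its derivative are $O(\delta LH^*)$. The set $\{a>0\}$ is an interval, and integration by parts on it gives the claim. □

### 4.2 Controller architecture

Write $c=(c_1,\dots,c_N)$ and $c_*=c_{N+1}$. For a step $\tau_1>0$, define the difference quotient

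$$v(t)=\tau_1^{-d}\sum_{j=0}^d(-1)^j\binom dj\,y_1(t-j\tau_1).$$

For a real number $s$, let $[s]$ denote its nearest point in $[-Ma,Ma]$. The controller consists of (3.1), the filters

$$\dot\xi=-\lambda\xi+\lambda(0,k(y),0)+c\,[v],\qquad\dot w=-\Lambda w+\Lambda\,c_*[v], \tag{4.1}$$

and the output

$$U=\bar u+\Big(\frac{c^\top P}{\hat b}+c_*a\Big)e_1 . \tag{4.2}$$

Here $M,\Lambda\ge1$, and $\hat b$ is the nearest point to $w/a$ in $[b_-,b_+]$. The bracket in (4.2) is zero when $a=0$. The carriers $c$ transmit $P$, and $c_*$ is a pilot signal that measures the unknown gain $b(x)$.

The right sides of (3.1), (4.1) and (4.2) are globally Lipschitz and vanish at the origin. Indeed, the gradients of $c_j$ and $\hat b$ are $O(1/a)$, while $[v]$, $P$ and $a$ are Lipschitz and $O(a)$.

The filters form a cascade in the order $z$, $\bar z$, $a$, $(\xi,w)$. Each has the form $\dot Z=-\sigma Z+I$ with $\sigma\ge1$, where $I$ depends only on $y$, $v$ and earlier filters. Let $\tau$ divide $\tau_1$, and replace each filter in turn by the finite sum

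$$\tilde Z(t)=\sum_{j=0}^{J-1}\tau e^{-\sigma j\tau}\,\tilde I(t-j\tau), \tag{4.3}$$

where $\tilde I$ is computed from the earlier sums. We apply the input $u$ obtained by evaluating (4.2) at these sums. It has the form (1.1) with $K\tau=4J\tau+d\tau_1$, and $\kappa$ is globally Lipschitz with $\kappa(0)=0$.

### 4.3 Proof of sufficiency

We choose the parameters in the following order: $M$ large, $\Lambda$ large, $\delta$ small, $\tau_1$ small, and finally $\tau$ small and $J\tau$ large. A subscript on $O$ lists those parameters on which its constant may depend.

Let $\|(x_0,\phi)\|_d\le\rho$. Extend $\phi$ to $(-\infty,0]$, using Taylor polynomials at $-r$ and a cutoff. This increases its norms by a factor depending only on $d$ and $p$.

Let $x,y,u$ be the closed-loop solution. For the analysis, let $z,\bar z,a,\xi,w$ be the solutions of the exact filters (3.1) and (4.1) that are driven by this $y$ and bounded in the past. Put $X=(x,\xi,z,\bar z,a)$.

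For $t\le0$ we have $|[v]|\le|v|\le\|\phi_1^{(d)}\|_\infty$, and the carriers are uniformly bounded. It follows from (3.1) and (4.1) that $X(0)\in\mathcal K$, for a constant $L_*$ depending only on $\rho$, $k$, $d$ and the dimensions. This is the constant used in Section 3.1. Similarly,

$$|X(0)|+|w(0)|\le H_0:=L_3\|(x_0,\phi)\|_d,$$

with $L_3\ge1$ independent of the parameters now being chosen.

We apply Lemma 2.3 to the switched loop, with the set $\Omega'$ and $R=L_3\rho$. This is allowed by Corollary 3.3. Define $H$ by (2.2), and put $H(t)=H_0$ for $t<0$. Then $H(s)\le e^{(t-s)/2}H(t)$ for $s\le t$. All estimates below hold up to the first exit from $\Omega'$.

**Step 1: sampling.** The weights $\tau e^{-\sigma j\tau}e^{j\tau/2}$ have uniformly bounded sums. Hence $u$ and $\dot y$ are $O_{M,\Lambda,\delta,\tau_1}(H)$, and so are all exact filter inputs and their time derivatives. At each stage, (4.3) therefore adds a Riemann sum error of order $\tau H$ and a tail error of order $e^{-J\tau/2}H$. Induction along the cascade gives

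$$|u-U|\le\varepsilon_1H,\qquad\varepsilon_1=O_{M,\Lambda,\delta,\tau_1}\big(\tau+e^{-J\tau/2}\big).$$

The last choice of parameters makes $\varepsilon_1$ as small as we wish. Since $U=O(H)$, we then have

$$u,\ \dot x,\ \dot y,\ \dot z,\ \dot{\bar z},\ \dot a=O(H),\qquad\dot\xi,\ \dot w=O_{M,\Lambda}(H). \tag{4.4}$$

**Step 2: reading the output.** Write $V(x,U)=v_0+v_1$, where

$$v_0=V(x,\bar u)=O(H),\qquad v_1=b(x)\Big(\frac{c^\top P}{\hat b}+c_*a\Big).$$

We have $|v_1|\le L_4a$, with $L_4$ independent of the parameters. For $t\ge d\tau_1$, the quotient $v(t)$ is a weighted average of $y_1^{(d)}=V(x,u)$ over $[t-d\tau_1,t]$. By (4.4),

$$v=v_0+v_1+O_{M,\Lambda,\delta}(\tau_1H)+O(\varepsilon_1H).$$

If $|v_0|\le(M-L_4)a$, then $[v_0+v_1]=[v_0]+v_1$. Otherwise $a=O(H/M)$, and the two sides differ by at most $2|v_1|=O(H/M)$. With the later parameters suitably chosen, we obtain

$$[v]=[v_0]+v_1+E, \tag{4.5}$$

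where $E=O(H/M)$ for $t\ge d\tau_1$ and $E=O_M(H)$ for $0\le t\le d\tau_1$.

**Step 3: averaging.** The functions

$$[v_0],\qquad bP_j/\hat b,\qquad ba,\qquad g(x)P_j/\hat b,\qquad g(x)a$$

are $O_M(a)$. By (4.4), their time derivatives are $O_{M,\Lambda}(H)$. So Lemma 4.1 applies to each of them. Substituting (4.5) into (4.1), and using $\chi^2P=P$, we get

$$\begin{aligned}
\dot x&=f(x)+g(x)\bar u+\mathcal R_x+O(\varepsilon_1H),\\
\dot\xi&=\alpha_0(\omega)+(b/\hat b)P+\mathcal R_\xi+cE,\\
\dot w&=\Lambda\big(\chi^2ba-w+\mathcal R_w+c_*E\big).
\end{aligned} \tag{4.6}$$

Each $\mathcal R$ is a sum of terms covered by Lemma 4.1. Its integral over $[s,t]$, for $0\le s\le t\le s+1$, is $O_{M,\Lambda}(\delta H(t))$.

**Step 4: the gain estimate.** The function $\chi^2ba$ and its time derivative are $O(H)$. Apply variation of constants to the last line of (4.6), using Lemma 4.1 on successive unit intervals for $\mathcal R_w$. This gives

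$$|w-\chi^2ba|\le\Big(O\big(M^{-1}+\Lambda^{-1}+e^{-\Lambda t/2}\big)+O_{M,\Lambda}(\delta+\tau_1)\Big)H .$$

Where $P\ne0$ we have $\chi^2=1$, $P=O(a)$ and $|\hat b-b|\le|w/a-b|$. Therefore

$$(b/\hat b-1)P=O\big(|w-\chi^2ba|\big).$$

**Step 5: conclusion.** Compare (4.6) with (3.4). The filters (3.1) hold exactly, so the left side of (2.3) is at most

$$\Big(O\big(M^{-1}+\Lambda^{-1}+\varepsilon_1\big)+O_{M,\Lambda}(\delta+\tau_1)\Big)H(t).$$

With the parameters chosen in the stated order, this is at most $\varepsilon_*H(t)$. Lemma 2.3 now gives part (ii) of Definition 2.1.

For part (i), let $\|(x_0,\phi)\|_0$ be small. Since the closed loop is locally Lipschitz, $x$ and $u$ are bounded on $[0,r]$ by a constant times $\|(x_0,\phi)\|_0$. At time $r$ the history has been produced by the plant, so the new initial condition has $\|\cdot\|_d$ bounded in the same way. Now apply (ii). This proves that (b) implies (a). □

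## 5 Necessity of the static condition

The aim of this chapter is to derive (b) from (a). Fix $\rho$. Take a feedback that stabilizes with a radius large enough to include all constant initial conditions with $|x_0|\le\rho$. Put

$$\psi_0(y)=\kappa(y,\dots,y),\qquad F(x)=f(x)+g(x)\psi_0(h(x)).$$

Zeros of $F$ give constant solutions, so $F(x)\ne0$ for $0<|x|\le\rho$. We use the fixed point index on compact convex sets, with its homotopy, restriction and commutativity properties [20].

**Lemma 5.1** *Near $0$ we have $|F(x)|\ge c_0|x|$ for some $c_0>0$, and the local degree of $-F$ at $0$ is $1$.*

**Proof** Choose $T$ such that the factor $Le^{-\gamma T}$ in Definition 2.1(i) is small. The solution with a small constant history $x$ then has $|x(T)|\le|x|/2$. Gronwall's inequality gives $|x(T)-x|=O(|F(x)|)$, which proves the lower bound.

Write the closed loop as a delay equation for $x$, with semiflow $\Phi_t$ and Lipschitz constant $L'$ near $0$. We may assume $r>0$. Let $Q$ be the compact convex set of state histories whose supremum norm and Lipschitz constant are at most $1$. All $\Phi_t$ map a small neighbourhood of $0$ in $Q$ into $Q$.

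For large $t$, the map $\Phi_t$ reduces norms by a factor of at least $2$, so its index at $0$ is $1$. There are no small nonzero periodic solutions. Hence the index is $1$ for every $t>0$.

Fix $t<\min\{r,1/(2L')\}$, and let $\Psi\varphi$ be the constant history $\varphi(0)+tF(\varphi(0))$. Suppose that a small $\varphi$ satisfies $\varphi=(1-s)\Phi_t\varphi+s\Psi\varphi$ for some $s\in[0,1]$. Let $x$ be its solution, and put

$$x_0=\varphi(0),\qquad D=\max\Big\{|F(x_0)|,\ \max_{[0,t]}|\dot x|\Big\}.$$

For $\sigma\in[-r,0]$ we have

$$\varphi(\sigma)-x_0=(1-s)\big(x(\sigma+t)-x_0\big)+stF(x_0). \tag{5.1}$$

Working backwards in steps of length $t$, we obtain $|\varphi-x_0|\le tD$ on $[-r,0]$. Hence $|\dot x-F(x_0)|\le L'tD$ on $[0,t]$. Equation (5.1) at $\sigma=0$ then gives $|F(x_0)|\le L'tD$. Thus $D\le2L'tD$, so $D=0$ and $\varphi=0$.

Consequently $\Psi$ has index $1$. It takes values in the constant histories, so its index is the local degree of $-F$. □

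It remains to make $\psi_0$ smooth without creating equilibria.

**Proof that (a) implies (b)** Along a sequence $\varepsilon\to0$, the maps $\psi^\varepsilon=\varepsilon^{-1}\psi_0(\varepsilon\,\cdot)$ converge locally uniformly to a Lipschitz map $\bar\psi$. By Lemma 5.1, the map $-Ax-B\bar\psi(Cx)$ vanishes only at $0$ and has degree $1$.

*The linearized plant.* There is a matrix $K_0$ for which $A_0=A+BK_0C$ is invertible. Indeed, $C$ is injective on $\ker A$ and $[A\ \ B]$ is onto. So we can arrange that $BK_0C$ maps $\ker A$ onto a complement of $\operatorname{im}A$, and then scale $K_0$ down. Put

$$G=-CA_0^{-1}B,\qquad \mathcal Y=\operatorname{im}G,\qquad\tilde\psi(y)=\bar\psi(y)-K_0y .$$

The zeros of $A_0x+B\tilde\psi(Cx)$ correspond bijectively, through $y=Cx$, to the zeros of $y-G\tilde\psi(y)$ on $\mathcal Y$. By commutativity of the index, the latter map has degree $\sigma_0=\operatorname{sign}\det(-A_0)$.

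Maps of a sphere with equal degrees are homotopic [21]. Hence there is a Lipschitz map $\Gamma:\mathcal Y\to\mathcal Y$ that equals $y-G\tilde\psi(y)$ for $|y|\ge\frac12$, vanishes only at $0$, and is linear near $0$ with determinant of sign $\sigma_0$. For $\dim\mathcal Y=1$ this is immediate from the signs. For $\mathcal Y=\{0\}$ we have $\sigma_0=1$ and take $\Gamma=0$.

Let $\Pi$ be the orthogonal projection onto $\mathcal Y$, and let $G^+$ be a right inverse of $G$ on $\mathcal Y$. Let $\varrho$ be a smooth cutoff equal to $1$ for $|y|\le\frac12$ and to $0$ for $|y|\ge1$. Define

$$\psi^*(y)=K_0y+(1-\varrho(y))\,\tilde\psi(y)+\varrho(y)\,G^+\big(\Pi y-\Gamma(\Pi y)\big).$$

On $\mathcal Y$ we have $y-G(\psi^*(y)-K_0y)=\Gamma(y)$. So $Ax+B\psi^*(Cx)$ vanishes only at $0$. Moreover, $\psi^*$ is linear near $0$, and

$$\det\big(-A-B\,D\psi^*(0)\,C\big)=\det(-A_0)\det D\Gamma(0)>0 .$$

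*The nonlinear plant.* For small $\varepsilon$ in our sequence, put

$$\psi(y)=\psi_0(y)+\varepsilon\,\varrho\big(y/(2\varepsilon)\big)\,(\psi^*-\psi^\varepsilon)(y/\varepsilon).$$

This map is linear near $0$ with derivative $D\psi^*(0)$, and its rescalings converge to $\psi^*$.

Suppose that, for arbitrarily small $\varepsilon$, its closed loop has an equilibrium $x_\varepsilon$ with $0<|x_\varepsilon|\le\rho$. Then $|h(x_\varepsilon)|\le2\varepsilon$, and the corresponding input is $O(\varepsilon)$. Every limit point of $x_\varepsilon$ is a zero of $f$ and $h$, hence of $F$, so $x_\varepsilon\to0$. Since $x\mapsto(Ax,Cx)$ is injective, $x_\varepsilon=O(\varepsilon)$.

Every limit point of $x_\varepsilon/\varepsilon$ is a zero of $Ax+B\psi^*(Cx)$, so $x_\varepsilon/\varepsilon\to0$. Then $h(x_\varepsilon)$ lies in the region where $\psi$ is linear. This contradicts the nondegeneracy of the origin.

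Thus $\psi$ has both properties in (b) for small $\varepsilon$. A sufficiently close smooth approximation that agrees with $\psi$ near $0$ keeps them. This completes the proof of Theorem 2.2. □

## 6 Stabilization with delayed outputs

We now evaluate the static condition in some standard cases and compare the result with the classical linear theory.

### 6.1 Plants with one equilibrium per output

**Corollary 6.1** *Assume (A1)–(A3) and $m=p=1$. Suppose the equilibria $(x,u)$ of the plant form a smooth curve $(\bar x(y),\bar u(y))$, $y\in\mathbb R$, with $h(\bar x(y))=y$. Then for every $\rho$ some feedback (1.1) stabilizes with radius $\rho$.*

**Proof** For $s\ne0$, the feedback $\psi(y)=\bar u(y)+sy$ leaves only the equilibrium $0$. The determinant in (b) is affine in $s$. It vanishes at $s=0$, where $\bar x'(0)$ is a kernel vector. It is not identically zero, by the existence of $K_0$ in Chapter 5. So it is positive for one sign of $s$. □

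### 6.2 Linear plants

We use the following rescaling argument. Suppose $\kappa$ satisfies Definition 2.1(i), and let $\kappa^0$ be a limit of $\varepsilon^{-1}\kappa(\varepsilon\,\cdot)$ along a sequence $\varepsilon\to0$. Such limits exist by the Arzelà–Ascoli theorem. The rescaled closed loops converge on bounded time intervals, and the estimate in (i) is invariant under scaling. Hence $\kappa^0$ stabilizes the linearized plant exponentially from all initial conditions.

**Corollary 6.2** *Let $(A,B,C)$ be stabilizable and detectable. Exactly one of the following holds.*

*(1) Some feedback (1.1), with $\kappa$ globally Lipschitz, makes the linear plant globally exponentially stable for all continuous initial histories.*

*(2) $A$ is invertible, $CA^{-1}B=0$, and $A$ has an odd number of positive real eigenvalues, counted with multiplicity.*

*In case (1), the same feedback locally exponentially stabilizes every smooth plant with this linearization.*

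**Proof** The unobservable part is stable, so we may factor it out. If the transfer function is zero, then $A$ is Hurwitz and $\kappa=0$ works. Otherwise (A1) holds after reordering the channels, (A2) holds, and an observer-based controller gives (A3). By Theorem 2.2 and rescaling, (1) holds exactly when $\det(-A-BK_1C)>0$ for some matrix $K_1$.

This determinant is affine in each entry of $K_1$, so it takes all real values unless it is constant. It is not identically zero. It is therefore constant exactly when $A$ is invertible and $\det(I+K_1CA^{-1}B)\equiv1$, that is, when $CA^{-1}B=0$. The constant $\det(-A)$ is then negative exactly in case (2).

For the last statement, choose a time after which the linear loop has reduced the size of the history by a factor of $4$. By Gronwall's inequality, a sufficiently small solution of the nonlinear loop is reduced by a factor of at least $2$ in the same time. □

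### 6.3 Parity interlacing and the inverted pendulum

The logarithmic phases make our feedback oscillate on all scales near the origin. The next proposition shows that some behaviour of this kind can be unavoidable. It extends the necessity argument of [11] from linear to directionally differentiable feedbacks.

**Proposition 6.3** *Let $m=p=1$ and let $(A,C)$ be observable. Write $C(sI-A)^{-1}B=\mathcal N(s)/\mathcal D(s)$ with $\mathcal D(s)=\det(sI-A)$. Suppose that $\kappa$ satisfies Definition 2.1(i) and that $\lim_{\varepsilon\downarrow0}\kappa(\varepsilon Y)/\varepsilon$ exists for every $Y$. Then $\mathcal D(s)>0$ at every real zero $s\ge0$ of $\mathcal N$.*

**Proof** The limit $\kappa^0$ is positively homogeneous and stabilizes the linearization. The function $k_0(s)=\kappa^0(1,e^{-s\tau},\dots,e^{-sK\tau})$ is continuous and bounded for $s\ge0$. So

$$\Delta(s)=\det\big(sI-A-k_0(s)BC\big)=\mathcal D(s)-k_0(s)\mathcal N(s)$$

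is positive for large $s$. If $\Delta(s)=0$ for some $s\ge0$, observability gives a kernel vector $x_0$ with $Cx_0=1$. Then $e^{st}x_0$ is a closed-loop solution that does not decay. Hence $\Delta>0$ on $[0,\infty)$, and the claim follows. □

The differentiability hypothesis holds for every finite neural network with smooth or piecewise linear activations.

As an example, consider a pendulum of mass $m_p$ and length $l$, upright on a cart of mass $m_c$, under gravity $g_0$. The input is the force on the cart, and only the cart position is measured. The linearization is minimal and has the well-known transfer function [22]

$$\frac{ls^2-g_0}{s^2\big(m_cls^2-(m_c+m_p)g_0\big)} .$$

Since $A$ is singular, Corollary 6.2 gives a time-invariant Lipschitz function of finitely many past cart positions that balances the pendulum locally exponentially. At the zero $s=\sqrt{g_0/l}$ the denominator is negative. By Proposition 6.3, no such function can be directionally differentiable at the origin, however many delays it uses.

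## 7 Summary and future work

### 7.1 Summary

Under (A1)–(A3), finitely many delayed outputs can replace the state of a stabilizing controller exactly when a static feedback can remove the unwanted equilibria and give the origin the correct index. For stabilizable and detectable linear plants, only the odd number condition at zero steady-state gain remains. For single-input single-output plants, parity interlacing restricts directionally differentiable feedbacks, but it does not restrict general Lipschitz ones.

### 7.2 Future work

The proof is qualitative. It gives no useful bound on the number of delays or on the Lipschitz constant, and hence no useful noise margin. For nonlinear plants, the semiglobal statement requires initial histories with bounded derivatives, and we do not know whether a bound on the supremum norm suffices. We have also not treated a prescribed delay in the loop, as in the pendulum experiment of [1]. In that setting the stored controller state could only be read after a lag.
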